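# Some Sharp Concentration Inequalities for Polya Tree Distributions

Claude

*Autonomous unpublished manuscript*

Polya trees are called superadditive if each Beta parameter is at most the sum of the two below it. For such trees, on any standard Borel space, all functionals that are Lipschitz in total variation are shown to have Gaussian tails, with a constant that depends only on the first split. Among superadditive trees on the line with interval partitions and a given first-split precision, a Dirichlet process is shown to be the least concentrated in Kolmogorov distance. A Dvoretzky–Kiefer–Wolfowitz inequality with optimal constants follows for these trees and their posteriors. Weaker bounds are given for trees with arbitrary partitions whose precisions are at least those of some Dirichlet process with the same mean.

*Key words and phrases.* Nonparametric Bayes, Dirichlet processes, concentration of measure, stochastic order.

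## 1. Introduction.

The parameters of a Polya tree are meant to express how far a random distribution may stray from its mean. Lavine [(1992), Theorem 5] proved that, given a distribution function $G$, $\delta>0$ and $\eta\in(0,1)$, there is a Polya tree with mean $G$ whose distribution function $F$ is everywhere within $\delta$ of $G$ with probability exceeding $\eta$. His proof requires each split at level $m$ to lie within $\delta/2^m$ of $1/2$ with high probability, which takes parameters of order at least $4^m/\delta^2$. We replace this existence statement by inequalities that cover the trees in common use.

Let $\Omega$ be a standard Borel space. For finite binary words $\varepsilon$, let $B_\varepsilon$ be measurable sets, called cells, such that $B_\varnothing=\Omega$ and $B_\varepsilon$ is the disjoint union of $B_{\varepsilon0}$ and $B_{\varepsilon1}$. The cells are assumed to generate the measurable sets, and hence to separate points.

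DEFINITION 1 [Ferguson (1974); Mauldin, Sudderth and Williams (1992); Lavine (1992)]. A random probability measure $\mathscr P$ is a *Polya tree* with parameters $\alpha_\varepsilon\ge0$ if $\mathscr P(B_{\varepsilon0})=Y_\varepsilon\mathscr P(B_\varepsilon)$ for all $\varepsilon$, where the splits $Y_\varepsilon\sim\mathrm{Beta}(\alpha_{\varepsilon0},\alpha_{\varepsilon1})$ are independent.

One of the two parameters of a split may be zero. Write $Q=E[\mathscr P]$ and call $\varepsilon$, or $B_\varepsilon$, *live* if $Q(B_\varepsilon)>0$. The other cells receive no mass. Put
$$\tau_\varepsilon=\alpha_{\varepsilon0}+\alpha_{\varepsilon1},\qquad c=\tau_\varnothing,\qquad c_*=\inf_{\varepsilon\text{ live}}\frac{\tau_\varepsilon}{Q(B_\varepsilon)} .$$
We call $\tau_\varepsilon$ the precision of the split.

DEFINITION 2. The tree is *superadditive* if $\tau_\varepsilon\ge\alpha_\varepsilon$ for every live $\varepsilon\ne\varnothing$. It is *subadditive* if all these inequalities are reversed.

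The Dirichlet process with parameter $cQ$ has $\alpha_\varepsilon=cQ(B_\varepsilon)$ and is the case of equality. If $\alpha_\varepsilon=a_m$ for all words of length $m$, superadditivity means $a_{m+1}\ge a_m/2$. This covers every nondecreasing sequence, including the usual $a_m=am^2$. For a superadditive tree, induction on the level gives $\tau_\varepsilon\ge cQ(B_\varepsilon)$, so $c_*=c$.

When $\Omega=\mathbb R$, let $F$ and $G$ be the distribution functions of $\mathscr P$ and $Q$. Our results are the following.

1. For a superadditive tree on any $\Omega$, a functional that is 1-Lipschitz in total variation exceeds its mean by $\delta$ with probability at most $e^{-(2c+1)\delta^2}$ (Theorem 1).
2. For a superadditive tree on $\mathbb R$ whose cells are intervals, $\|F-G\|_\infty$ is stochastically no larger than for a Dirichlet process with the same $c$ and a continuous mean (Theorem 2). Moreover $\Pr[\|F-G\|_\infty\ge\delta]\le2e^{-2(c+1)\delta^2}$, and both constants 2 are optimal (Theorem 3).
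3. For every tree on $\mathbb R$ with $c_*>0$, the last bound holds with $c_*$ in place of $c$ and an extra factor $e$. A related bound holds for Vapnik–Chervonenkis classes on any $\Omega$ (Theorem 4).

The closest earlier result is that of Lavine (1994), who constructed Polya trees concentrating about a given density. That is an existence theorem for a stronger notion of closeness; it neither implies nor is implied by ours. Watson, Nieto-Barajas and Holmes (2017) study the variation of the Kullback–Leibler divergence between a tree and its mean. Castillo (2017) proves a Donsker theorem for posteriors under certain choices of the parameters.

More is known for Dirichlet processes. Elder (2016), Marchal and Arbel (2017), Belomestny et al. (2023) and Perrault et al. (2024) bound linear functionals of Dirichlet vectors or processes. Ray and van der Vaart (2021) couple the posterior distribution function to a Brownian bridge, with unspecified universal constants. Theorem 3 is the Polya tree counterpart of Massart's (1990) inequality for empirical distribution functions.

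## 2. Theory.

Sections 2.1 and 2.2 treat general sample spaces, Sections 2.3 and 2.4 treat the line, and Section 2.5 drops superadditivity. We write $\|P-P'\|_{TV}=\sup_B|P(B)-P'(B)|$.

### 2.1. *Updating: a coupling.*

Observing $\theta$ adds 1 to each $\alpha_\varepsilon$ with $\theta\in B_\varepsilon$ [Ferguson (1974)]. We consider only points $\theta$ all of whose cells are live, a set of $Q$-probability 1. Updating then leaves the collection of live cells unchanged, preserves each difference $\tau_\varepsilon-\alpha_\varepsilon$, and replaces $c$ by $c+1$.

For a Dirichlet process the updated measure can be written as $(1-V)\mathscr P+V\delta_\theta$ [Sethuraman (1994)]. Superadditive trees retain one consequence of this formula.

LEMMA 1. *Let $\mathscr P$ be superadditive and let $V\sim\mathrm{Beta}(1,c)$ be independent of its splits. For each $\theta$ there is a random probability measure $\mathscr P^\theta$ on the same probability space that has the law of the tree updated by $\theta$ and satisfies $\mathscr P^\theta\ge(1-V)\mathscr P$.*

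PROOF. Let $\Omega=B^0\supset B^1\supset\cdots$ be the cells containing $\theta$, with parameters $\alpha^{j}$ and precisions $\tau^{j}$ (the superscripts are indices). Put $X_j=\mathscr P(B^{j+1})/\mathscr P(B^j)$. Starting from $V_0=V$, define
$$X_j'=V_j+(1-V_j)X_j,\qquad W_j=V_j/X_j',\qquad 1-V_{j+1}=(1-W_j)^{\alpha^{j+1}/\tau^{j+1}} .$$
Superadditivity gives $1-V_{j+1}\ge1-W_j$.

Suppose that $V_j\sim\mathrm{Beta}(1,\tau^j)$ and that $X'_0,\dots,X'_{j-1},V_j,X_j,X_{j+1},\dots$ are independent. This holds for $j=0$. The vector
$$\bigl(V_j,\ (1-V_j)X_j,\ (1-V_j)(1-X_j)\bigr)$$
is then Dirichlet with parameters $(1,\alpha^{j+1},\tau^j-\alpha^{j+1})$. Hence $X_j'\sim\mathrm{Beta}(\alpha^{j+1}+1,\tau^j-\alpha^{j+1})$ and $W_j\sim\mathrm{Beta}(1,\alpha^{j+1})$ are independent. It follows that $V_{j+1}\sim\mathrm{Beta}(1,\tau^{j+1})$, and the supposition holds for $j+1$. Thus the $X_j'$ are independent, have the updated laws, and are independent of the splits of all other cells.

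Put $\pi_j=\prod_{i<j}X_i'$. Let $\mathscr P^\theta$ give mass $\pi_j(1-X_j')$ to $B^j\setminus B^{j+1}$, distributed there in proportion to $\mathscr P$, and mass $\lim\pi_j$ to $\theta$. This measure has the updated law.

We claim that $\pi_j(1-V_j)\ge(1-V)\mathscr P(B^j)$. There is equality at $j=0$, and the claim propagates because
$$\pi_{j+1}(1-V_{j+1})\ge\pi_jX_j'(1-W_j)=\pi_j(1-V_j)X_j .$$
Consequently
$$\mathscr P^\theta(B^j\setminus B^{j+1})=\pi_j(1-V_j)(1-X_j)\ge(1-V)\mathscr P(B^j\setminus B^{j+1}),$$
and $\lim\pi_j\ge(1-V)\mathscr P(\{\theta\})$. □

### 2.2. *Lipschitz functionals.*

THEOREM 1. *Let $\mathscr P$ be superadditive, and let $\Phi$ be a measurable functional with $|\Phi(P)-\Phi(P')|\le\|P-P'\|_{TV}$. Then, for all real $\lambda$ and all $\delta>0$,*
$$E\,e^{\lambda(\Phi(\mathscr P)-E\Phi(\mathscr P))}\le e^{\lambda^2/(8c+4)},\qquad \Pr[\Phi(\mathscr P)\ge E\Phi(\mathscr P)+\delta]\le e^{-(2c+1)\delta^2}.\tag{1}$$

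We use the martingale of posterior means, as Elder (2016) did for a Beta variable.

PROOF. Let $\Theta_1,\Theta_2,\dots$ be a sample from $\mathscr P$ and put $M_n=E[\Phi(\mathscr P)\mid\Theta_1,\dots,\Theta_n]$. Given the first $n-1$ observations, the tree is superadditive with first precision $c+n-1$. Apply Lemma 1 to that tree.

For any $\theta,\theta'$, both $\mathscr P^\theta$ and $\mathscr P^{\theta'}$ dominate the same measure of mass $1-V$. Their distance is therefore at most $V$, and
$$|E\Phi(\mathscr P^\theta)-E\Phi(\mathscr P^{\theta'})|\le EV=\frac1{c+n}.$$
So, given the past, $M_n$ lies in an interval of length $1/(c+n)$. By the lemma of Hoeffding (1963),
$$E\,e^{\lambda(M_n-M_0)}\le\exp\Bigl(\frac{\lambda^2}8\sum_{k\ge1}\frac1{(c+k)^2}\Bigr)\le\exp\Bigl(\frac{\lambda^2}{8(c+1/2)}\Bigr).$$
The whole sample determines $\mathscr P$ almost surely, by the strong law applied to each cell. Since $\Phi$ is bounded, $M_n\to\Phi(\mathscr P)$ boundedly. This proves the first inequality. Markov's inequality with $\lambda=(4c+2)\delta$ gives the second. □

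The constant is nearly optimal for each individual tree with $\alpha_0=\alpha_1$. For such a tree $\mathscr P(B_0)$ has variance $1/(4c+4)$, so $8c+4$ cannot be replaced by any number larger than $8c+8$.

### 2.3. *Splitting a jump.*

On the line we shall compare trees one cell at a time. Because $F-G$ takes different values at the two ends of a cell, we need an inequality for paths with arbitrary endpoints.

Let $H>0$, $s,t\in[0,H]$ and $w_1,\dots,w_n\ge0$, and suppose $T=s-t+\sum w_i>0$. For $U_i$ independent and uniform on $[0,T]$, consider the path
$$u\mapsto s-u+\sum_iw_i1\{U_i\le u\},\qquad0\le u\le T,\tag{2}$$
which runs from $s$ to $t$.

LEMMA 2. *The probability that the path* (2) *stays in $[0,H]$ does not decrease when one weight is replaced by two nonnegative weights with the same sum.*

PROOF. Let $w_1,\dots,w_n$ now denote the weights that are left alone. We compare adjoining the pair $(v_1,v_2)$ with adjoining the pair $(0,v_1+v_2)$.

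Work in the commutative real algebra with generators $z_1,\dots,z_n$ and relations $z_i^2=0$. For $S\subset\{1,\dots,n\}$ put $z^S=\prod_{i\in S}z_i$ and $w_S=\sum_{i\in S}w_i$. Write $X\succeq0$ if all coefficients of $X$ are nonnegative. Sums, products and integrals preserve this property. Elements with constant term 1 are invertible.

*Step 1: a generating function.* Put $Z(x)=0$ for $x<0$, and
$$Z(x)=1+\sum_{S\ne\varnothing}(-1)^{|S|}(x-w_S)_+^{|S|}z^S,\qquad x\ge0.$$
Comparison of coefficients gives, for $y,s\ge0$,
$$\sum_iz_i\int_0^sZ(y-x-w_i)\,dx=Z((y-s)_+)-Z(y).\tag{3}$$

Define $\Lambda_H(s,t)$ as follows. Its coefficient of $z^S$ is the volume of the set of jump times in $[0,s-t+w_S]^S$ for which the path (2), with the weights indexed by $S$, stays in $[0,H]$. The coefficient is zero if $s-t+w_S<0$, and the constant term is $1\{s\ge t\}$. Set $\Lambda_H(s,t)=0$ for $s>H$.

Decomposing according to the first jump and the height from which it starts,
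$$\Lambda_H(s,t)=1\{s\ge t\}+\sum_iz_i\int_0^s\Lambda_H(x+w_i,t)\,dx,\qquad0\le s\le H.$$
This equation determines the coefficients by induction on $|S|$. By (3), its solution is
$$\Lambda_H(s,t)=\frac{Z(H-s)Z(t)}{Z(H)}-1\{s<t\}Z(t-s).\tag{4}$$
This is a formal version of the resolvent formula for a Lévy process with one-sided jumps killed outside an interval; see Bertoin (1997).

Volumes are nonnegative, so (4), applied with any height $h$, yields
$$Z(x)Z(y)/Z(h)\succeq0\qquad(x,y\ge0,\ x+y\le h),\tag{5}$$
$$Z(y)Z(h-x)/Z(h)-Z(y-x)\succeq0\qquad(x\ge0,\ 0\le y\le h).\tag{6}$$
When $x=y$, (6) is obtained by removing the constant term 1 from $\Lambda_h(y,y)$. Since $Z(0)=1$, (5) includes $Z(x)/Z(h)\succeq0$ for $0\le x\le h$, and $1/Z(h)\succeq0$.

For $v,h\ge0$ put $\kappa_v(h)=Z(h-v)/Z(h)$. This function vanishes for $h<v$, equals $1/Z(v)$ at $v$, and is locally Lipschitz on $[v,\infty)$. By (6), $Z(y)[\kappa_v(h)-\kappa_v(y)]\succeq0$ for $h\ge y$, so $Z\kappa_v'\succeq0$ almost everywhere. Thus $\kappa_v$ is the distribution function of a measure on $[0,\infty)$ of the form
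$$\kappa_v(d\rho)=\nu_v(d\rho)/Z(\rho),\qquad\nu_v\succeq0.\tag{7}$$
The measure $\kappa_0$ is the unit mass at 0.

*Step 2: adjoining two jumps.* Adjoin weights $v_1,v_2$ with generators $\zeta_1,\zeta_2$. The Beta integral gives
$$(Z*Z)(y)=\sum_S(-1)^{|S|}(y-w_S)_+^{|S|+1}z^S .$$
Hence, for $y\ge0$, $Z(y)$ is replaced by
$$Z(y)\bigl[1-\zeta_1r_y(v_1)-\zeta_2r_y(v_2)+\zeta_1\zeta_2R_y\bigr],\qquad r_y(v)=\frac{(Z*Z)(y-v)}{Z(y)},$$
where $R_y$ depends on $v_1,v_2$ only through their sum.

Put $p=t$, $q=H-s$ and $A_y=r_H-r_y$. Apart from terms that depend only on $v_1+v_2$, the coefficient of $\zeta_1\zeta_2$ in (4) is
$$\frac{Z(p)Z(q)}{Z(H)}\bigl[A_q(v_1)A_p(v_2)+A_p(v_1)A_q(v_2)\bigr].$$
The two probabilities being compared are volumes divided by the same number $T^{n+2}$. It therefore suffices to prove
$$\frac{Z(p)Z(q)}{Z(H)}\bigl[A_q(v_1)A_p(v_2)+A_p(v_1)A_q(v_2)-A_q(0)A_p(v_1+v_2)-A_p(0)A_q(v_1+v_2)\bigr]\succeq0.\tag{8}$$

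Let $g_y(x)=Z(x)Z(y-x)/Z(y)$. It vanishes outside $[0,y]$, and $g_y\succeq0$ by (5). Define
$$J_y(\rho,\sigma)=\int1\{\rho\le x\le y-\sigma\}g_y(x)\,dx,\qquad L_y=J_H-J_y .$$
Both are symmetric in $\rho,\sigma$. For $y\le H$,
$$r_y(v+v')=\int_0^yg_y(x)\kappa_v(x)\kappa_{v'}(y-x)\,dx=\iint_{[0,H]^2}J_y(\rho,\sigma)\,\kappa_v(d\rho)\kappa_{v'}(d\sigma).$$
The bracket in (8) is thus the integral, against $\kappa_{v_1}(d\rho)\kappa_{v_2}(d\sigma)$, of
$$\Delta=L_q(\rho,0)L_p(0,\sigma)+L_p(\rho,0)L_q(0,\sigma)-L_q(0,0)L_p(\rho,\sigma)-L_p(0,0)L_q(\rho,\sigma).$$
By (7), it remains to show, for fixed $\rho,\sigma\in[0,H]$, that
$$\frac{Z(p)Z(q)\,\Delta}{Z(H)Z(\rho)Z(\sigma)}\succeq0.\tag{9}$$

*Step 3: positivity.* For $y\in\{p,q\}$, call an element $X$ *$y$-good* if $Z(y)X/(Z(\rho)Z(\sigma))\succeq0$. Both $Z(p)/Z(H)$ and $Z(q)/Z(H)$ are $\succeq0$. So (9) follows once $\Delta$ is written as a sum of products, each having one factor $\succeq0$ and one factor that is $p$-good or $q$-good.

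For $x\ge0$ put
$$d_y(x)=g_H(x)-g_y(x)=\frac{Z(x)}{Z(y)}\Bigl[\frac{Z(y)Z(H-x)}{Z(H)}-Z(y-x)\Bigr].$$
The bracket is $\succeq0$ by (6). Together with (5), this gives three facts.

(a) $d_y(x)\succeq0$. For $x\le y$ use the display, and for $x>y$ use $d_y=g_H$. Hence $L_y(\rho,0)=\int_\rho^Hd_y\succeq0$, and likewise $L_y(0,0)\succeq0$.

(b) $d_y(x)$ is $y$-good if $0\le x\le\max(\rho,\sigma)$.

(c) $g_y(x)$ is $y$-good if $y-\sigma\le x\le\rho$.

Suppose first that $\rho+\sigma>H$. Then $L_y(\rho,\sigma)=0$, and
$$L_y(0,\sigma)=\int_0^{H-\sigma}d_y+\int_{y-\sigma}^{H-\sigma}g_y$$
is $y$-good by (b) and (c). In view of (a), $\Delta$ has the required form.

Suppose next that $\rho+\sigma\le H$. Put $a_y(x)=\int_0^xd_y$ and $b_y=\int1\{y-\sigma<x<\rho\}g_y(x)\,dx$. By inclusion and exclusion,
$$J_y(\rho,\sigma)=J_y(\rho,0)+J_y(0,\sigma)-J_y(0,0)+b_y .$$
This also holds for $y=H$, with $b_H=0$. Therefore
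$$L_y(\rho,\sigma)=L_y(0,0)-a_y(\rho)-a_y(\sigma)-b_y .$$
Also $L_y(\rho,0)=L_y(0,0)-a_y(\rho)$ and $L_y(0,\sigma)=L_y(0,0)-a_y(\sigma)$. Substitution gives
$$\Delta=a_q(\rho)a_p(\sigma)+a_p(\rho)a_q(\sigma)+L_q(0,0)b_p+L_p(0,0)b_q ,$$
which has the required form by (a)–(c). □

Let $D_c$ denote the distribution function of the Dirichlet process on $[0,1]$ whose parameter is $c$ times Lebesgue measure.

LEMMA 3. *For $H,T>0$, $\mu\ge0$ and real $s$, the probability that $s-Tu+\mu D_c(u)\in[0,H]$ for all $u\in[0,1]$ is nondecreasing in $c$.*

PROOF. We may assume that both endpoints of the path lie in $[0,H]$. Let $N_c$ be a Poisson process on $(0,1)$ with intensity $c\,dx/x$. The lengths of its gaps are the stick-breaking weights of Sethuraman (1994), so placing them at independent uniform points produces $D_c$. For $c'>c$ we can take $N_{c'}\supset N_c$, as in Gnedin and Pitman (2007).

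Fix $\xi\in(0,1)$. In each process, delete the points below $\xi$ and add the point $\xi$. This moves mass at most $\xi$, and so changes each distribution function by at most $\xi$. Both lists of weights are now finite, and the list for $c'$ comes from the list for $c$ by finitely many splittings.

Apply Lemma 2, conditionally on the lists, to the band $[-\mu\xi,H+\mu\xi]$. It shows that the probability for $c$ and the band $[0,H]$ is at most the probability for $c'$ and the band $[-2\mu\xi,H+2\mu\xi]$. Let $\xi\downarrow0$. □

### 2.4. *The least concentrated tree.*

THEOREM 2. *Let $\Omega=\mathbb R$, let every cell be an interval (possibly empty or a single point), and let $a,b>0$.*

(i) *If the tree is superadditive, then, whatever its mean $G$,*
$$\Pr[-a\le F(x)-G(x)\le b\ \text{ for all }x]\ \ge\ \Pr[-a\le D_c(u)-u\le b\ \text{ for all }u\in[0,1]].\tag{10}$$

(ii) *If the tree is subadditive and $G$ is continuous, the reverse inequality holds.*

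*In particular, equality holds for a Dirichlet process with continuous mean.*

PROOF. Divide $(0,1]$ into intervals $I_\varepsilon$ of lengths $Q(B_\varepsilon)$, one for each live cell of level $m$, in the same left-to-right order as the cells. Define two random distribution functions on $[0,1]$, namely $F_m$ for $m\ge1$ and $F_m^+$ for $m\ge0$. Both give mass $\mathscr P(B_\varepsilon)$ to $I_\varepsilon$. Inside $I_\varepsilon$, $F_m$ distributes this mass by a rescaled copy of $D_{\alpha_\varepsilon}$, and $F_m^+$ distributes it by a rescaled copy of $D_{\tau_\varepsilon}$. All copies are independent of each other and of $\mathscr P$.

The subinterval $I_{\varepsilon i}$ occupies the fraction $\alpha_{\varepsilon i}/\tau_\varepsilon$ of $I_\varepsilon$. A copy of $D_{\tau_\varepsilon}$ on $I_\varepsilon$ therefore gives $I_{\varepsilon0}$ a $\mathrm{Beta}(\alpha_{\varepsilon0},\alpha_{\varepsilon1})$ share. Its normalized restrictions to the live subintervals are copies of $D_{\alpha_{\varepsilon i}}$, independent of each other and of that share. Hence
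$$F_0^+\overset d=D_c,\qquad F_m^+\overset d=F_{m+1}.\tag{11}$$

Let $\mathscr E(a,b)$ be the set of functions $f$ with $-a\le f(u)-u\le b$ on $[0,1]$. Condition on the masses of the cells of level $m$. Membership of $F_m$ or $F_m^+$ in $\mathscr E(a,b)$ is then an intersection of independent events, one for each interval. Each event has the form treated in Lemma 3, with $H=a+b$, $T=Q(B_\varepsilon)$ and $\mu=\mathscr P(B_\varepsilon)$. In case (i) it follows that
$$\Pr[F_m^+\in\mathscr E(a,b)]\ge\Pr[F_m\in\mathscr E(a,b)].$$
Combining this with (11), we obtain for every $m\ge1$
$$\Pr[F_m\in\mathscr E(a,b)]\ge\Pr[D_c\in\mathscr E(a,b)].\tag{12}$$
In case (ii) the same argument gives the reverse of (12).

Let $A_m$ be the event that $-a\le\mathscr P(L)-Q(L)\le b$ for every left half-line $L$ that is a union of cells of level $m$. These events decrease. The union of the level-$m$ cells that meet $(-\infty,x]$ decreases to $(-\infty,x]$, because the cells are intervals and separate points. Hence $\bigcap_mA_m$ is the event on the left of (10). Since $F_m\in\mathscr E(a,b)$ implies $A_m$, part (i) follows from (12).

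In case (ii), the largest $Q$-mass $\xi_m$ of a cell of level $m$ tends to 0. Otherwise König's lemma would give nested cells shrinking to an atom of $Q$. Because $F_m$ is monotone, $A_m$ implies $F_m\in\mathscr E(a+\xi_m,b+\xi_m)$. So $\Pr[A_m]\le\Pr[D_c\in\mathscr E(a+\xi_m,b+\xi_m)]$. Let $m\to\infty$. □

Put $K_c=\sup_u|D_c(u)-u|$. Theorem 2 says exactly when the first split alone guarantees concentration: $\Pr[\|F-G\|_\infty<\delta]>\eta$ holds for all superadditive trees with interval cells and first precision $c$ if and only if $\Pr[K_c<\delta]>\eta$. The next theorem gives an explicit bound.

THEOREM 3. *For a superadditive tree on $\mathbb R$ whose cells are intervals, and every $\delta>0$,*
$$\Pr[\|F-G\|_\infty\ge\delta]\le\Pr[K_c\ge\delta]\le2e^{-2(c+1)\delta^2}.\tag{13}$$

The proof adapts the reverse martingale and minimax argument that Reeve (2024) gave for empirical distribution functions. It uses Theorem 1 of Marchal and Arbel (2017): if $X\sim\mathrm{Beta}(cr,c(1-r))$ with $0<r<1$, then
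$$E\,e^{\lambda(X-r)}\le e^{\lambda^2/(8(c+1))}\qquad\text{for all real }\lambda.\tag{14}$$

PROOF. The first inequality follows from Theorem 2. For the second, by reflection and continuity of the bound in $\delta$, it suffices to show for $0<\xi<1-\delta$ that
$$\Pr[D_c(r)>r+\delta\text{ for some rational }r\in[\xi,1-\delta]]\le e^{-2(c+1)\delta^2}.\tag{15}$$

For $r<r'$, the ratio $D_c(r)/D_c(r')$ is independent of $(D_c(u):u\ge r')$. Hence $D_c(r)^k/E[D_c(r)^k]$ is a reverse martingale in $r$ for each real $k\ge0$. By Doob's inequality, the left side of (15) is at most $\exp(\inf_k\max_rf(k,r))$, where
$$f(k,r)=\log\frac{E[D_c(r)^k]}{(r+\delta)^k}=\log\frac{\Gamma(cr+k)\Gamma(c)}{\Gamma(cr)\Gamma(c+k)}-k\log(r+\delta).$$

The function $f$ is continuous, and it is convex in $k$ by Hölder's inequality. We check that it is quasiconcave in $r$. Let $\psi=\Gamma'/\Gamma$, $z=cr$ and $h(z)=\psi(z+k)-\psi(z)$. Then
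$$\partial f/\partial r=c\,[h(z)-k/(z+c\delta)].$$
If $k\le1$, concavity of $\psi$ gives $h(z)\ge k/z$, so $f$ is nondecreasing in $r$.

If $k>1$, write $h(z)=\int_0^\infty e^{-zx}\gamma(x)\,dx$, where $\gamma(x)=(1-e^{-kx})/(1-e^{-x})$ and $\gamma(0)=k$. Since $\sinh(ky)\ge k\sinh y$ for $y\ge0$,
$$(\log\gamma)''(x)=\frac1{4\sinh^2(x/2)}-\frac{k^2}{4\sinh^2(kx/2)}\ge0 .$$
Therefore $\gamma(y)\gamma(x-y)\le k\gamma(x)$ for $0\le y\le x$, and $(\gamma*\gamma)(x)\le kx\gamma(x)$. Taking Laplace transforms gives $h^2\le-kh'$. Thus $z+c\delta-k/h(z)$, which has the sign of $\partial f/\partial r$, is nonincreasing. This proves quasiconcavity.

Since $r$ ranges over a compact interval, the minimax theorem of Sion (1958) gives $\inf_k\max_rf=\max_r\inf_kf$. Fix $r$ and let $\beta=\exp(\inf_kf(k,r))$. Then $E[D_c(r)^k]\ge\beta(r+\delta)^k$ for all integers $k\ge0$. Summing the exponential series, as in Philips and Nelson (1995), gives $Ee^{\lambda D_c(r)}\ge\beta e^{\lambda(r+\delta)}$ for $\lambda\ge0$. By (14) with $\lambda=4(c+1)\delta$, we get $\beta\le e^{-2(c+1)\delta^2}$. This proves (15). □

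As $c\to\infty$, $\sqrt c\,(D_c(u)-u)$ converges weakly to a Brownian bridge [see Al Labadi and Zarepour (2011)]. So $\Pr[\sqrt{c+1}\,K_c\ge x]$ tends to $2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2x^2}$, which is asymptotic to $2e^{-2x^2}$ for large $x$. Hence the factor 2 in (13) cannot be lowered, and the 2 in the exponent cannot be raised.

### 2.5. *Arbitrary parameters and partitions.*

For a countable class $\mathscr C$ of measurable sets, write $\|\mu\|_{\mathscr C}=\sup_{C\in\mathscr C}|\mu(C)|$. Suppose that, for $X_i$ independent with law $Q$,
$$E\Bigl\|\sum_{i=1}^k(\delta_{X_i}-Q)\Bigr\|_{\mathscr C}\le A\sqrt k\qquad\text{for all }k\ge1.\tag{16}$$
A class of Vapnik–Chervonenkis dimension $d\ge1$ satisfies (16) with $A$ a universal multiple of $\sqrt d$ [van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1]. Lower orthants with rational corners are an example, so distribution functions on $\mathbb R^d$ are covered.

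THEOREM 4. *Let $\mathscr P$ be any Polya tree with $c_*>0$, and let $\delta>0$.*

(i) *If* (16) *holds, then* $\Pr\bigl[\|\mathscr P-Q\|_{\mathscr C}\ge A\sqrt{2\pi/c_*}+\delta\bigr]\le e^{-(2c_*+1)\delta^2}$.

(ii) *If $\Omega=\mathbb R$, whether or not the cells are intervals, then* $\Pr[\|F-G\|_\infty\ge\delta]\le2e\cdot e^{-2(c_*+1)\delta^2}$.

PROOF. Let $\mathscr D$ be the Dirichlet process with parameter $c_*Q$, regarded as a tree on the same cells. We first show, for any countable $\mathscr C$ and any continuous, convex, nondecreasing $\phi$, that
$$E\phi(\|\mathscr P-Q\|_{\mathscr C})\le E\phi(\|\mathscr D-Q\|_{\mathscr C}).\tag{17}$$

At a live cell the two splits have the same mean $p$, and precisions $\tau$ for $\mathscr P$ and $\tau'\le\tau$ for $\mathscr D$. Unless their laws coincide, the ratio of their densities is a multiple of $(y^p(1-y)^{1-p})^{\tau-\tau'}$. The difference of the densities then has sign pattern $-,+,-$. Subtracting from a convex function its chord through the two crossing points shows that its expectation is no larger under the split of $\mathscr P$ [Karlin and Novikoff (1963)].

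Let $\mathscr P_m=\sum\mathscr P(B_\varepsilon)Q(\,\cdot\mid B_\varepsilon)$, summed over the live cells of level $m$, and define $\mathscr D_m$ likewise. These measures are affine in each split separately. Replacing the splits one at a time gives (17) for $\mathscr P_m$ and $\mathscr D_m$. Now $\mathscr P_m(C)$ is the conditional expectation of $\mathscr P(C)$ given the first $m$ levels of splits, so it converges to $\mathscr P(C)$ almost surely. The same holds for $\mathscr D$. This proves (17) for finite $\mathscr C$, and monotone convergence proves it for countable $\mathscr C$.

For (i), write $\mathscr D=\sum w_i\delta_{X_i}$ with stick-breaking weights independent of the $X_i$. Let $N_t$ be the number of weights exceeding $t$. A size-biased pick from the weights is $\mathrm{Beta}(1,c_*)$, so
$$EN_t\le t^{-1}E\sum w_i1\{w_i>t\}=t^{-1}(1-t)^{c_*}.$$
As in the usual proof of multiplier inequalities, write $\mathscr D-Q=\int_0^1\sum_{i:w_i>t}(\delta_{X_i}-Q)\,dt$. By (16) and Jensen's inequality,
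$$E\|\mathscr D-Q\|_{\mathscr C}\le A\int_0^1\sqrt{EN_t}\,dt\le A\int_0^\infty t^{-1/2}e^{-c_*t/2}\,dt=A\sqrt{2\pi/c_*}.$$
Take $\phi(x)=e^{\lambda x}$ in (17), with $\lambda=(4c_*+2)\delta$, and bound the right side by Theorem 1 applied to $\mathscr D$. Markov's inequality gives (i).

For (ii), let $\mathscr C$ consist of the half-lines $(-\infty,x]$ with $x$ rational. The distribution function of $\mathscr D$ has the law of $D_{c_*}\circ G$, whose distance from $G$ is at most $K_{c_*}$. Put $\kappa=2(c_*+1)$ and $u=\delta^2-1/\kappa$. The claim is trivial if $u<0$. Otherwise, (17) with $\phi(x)=(x^2-u)_+$ and (13) give
$$\Pr[\|F-G\|_\infty\ge\delta]\le\kappa E(K_{c_*}^2-u)_+\le\kappa\int_u^\infty2e^{-\kappa y}\,dy=2e\cdot e^{-\kappa\delta^2}.\qquad\square$$

We do not know whether the factor $e$ in (ii) can be removed.

## 3. Examples.

### 3.1. *A prescribed tolerance.*

Let $G$ be continuous and strictly increasing, cut the line at its dyadic quantiles, and let $\alpha_\varepsilon=a_m$ at level $m$. By Theorem 3, the conclusion of Lavine's Theorem 5 holds as soon as
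$$2a_1+1>\frac1{2\delta^2}\log\frac2{1-\eta}\qquad\text{and}\qquad a_{m+1}\ge a_m/2\ \text{ for all }m.$$
For $\delta=0.1$ and $\eta=0.95$, the constant sequence $a_m=92$ suffices, and so does $a_m=92m^2$. Some condition on $a_1$ is unavoidable, because $\|F-G\|_\infty\ge|Y_\varnothing-1/2|$.

For an arbitrary $G$, take any interval cells and $\alpha_\varepsilon=b_mQ(B_\varepsilon)$ at level $m$, with $b_m$ positive and nondecreasing. This tree has mean $G$ and is superadditive with $c=b_1$. Atoms and flat stretches of $G$ need no separate construction.

### 3.2. *All sets at once.*

On any $\Omega$, consider a tree with $\alpha_\varepsilon=am^2$ at level $m$. The Kullback–Leibler divergence of $(y,1-y)$ from $(1/2,1/2)$ is at most $4(y-1/2)^2$. By the chain rule, the expected divergence of $\mathscr P$ from $Q$ on the cells of any fixed level is at most $\sum_m1/(2am^2+1)\le\pi^2/(12a)$. Pinsker's inequality and passage to the limit give $E\|\mathscr P-Q\|_{TV}\le\pi/\sqrt{24a}$. By Theorem 1,
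$$\Pr\Bigl[\|\mathscr P-Q\|_{TV}\ge\frac\pi{\sqrt{24a}}+\delta\Bigr]\le e^{-(4a+1)\delta^2}.$$
When $a=92$, there is probability at least 0.95 that $|\mathscr P(B)-Q(B)|<0.16$ for all measurable $B$ simultaneously.

### 3.3. *Posterior bands.*

After $n$ exact observations lying in live cells, a superadditive tree is superadditive with first precision $c+n$. Theorems 1–3 therefore apply to the posterior. In particular, suppose the cells are intervals and let $G_n$ be the predictive distribution function. Then the band
$$G_n\pm\sqrt{\frac{\log(2/(1-\eta))}{2(c+n+1)}}$$
contains $F$ with posterior probability at least $\eta$, for every $n$ and every such data set. Both trees in Section 3.1 of Lavine (1992) are superadditive with $c=4$. After his 100 observations, $G_{100}\pm0.133$ has posterior probability at least 0.95 under either tree.

## REFERENCES

AL LABADI, L. and ZAREPOUR, M. (2011). The Dirichlet process with large concentration parameter. arXiv:1109.5261.

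BELOMESTNY, D., MÉNARD, P., NAUMOV, A., TIAPKIN, D. and VALKO, M. (2023). Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056.

BERTOIN, J. (1997). Exponential decay and ergodicity of completely asymmetric Lévy processes in a finite interval. *Ann. Appl. Probab.* **7** 156–169.

CASTILLO, I. (2017). Pólya tree posterior distributions on densities. *Ann. Inst. H. Poincaré Probab. Statist.* **53** 2074–2102.

ELDER, S. (2016). Bayesian adaptive data analysis guarantees from subgaussianity. arXiv:1611.00065.

FERGUSON, T. S. (1974). Prior distributions on spaces of probability measures. *Ann. Statist.* **2** 615–629.

GNEDIN, A. and PITMAN, J. (2007). Poisson representation of a Ewens fragmentation process. *Combin. Probab. Comput.* **16** 819–827.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

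KARLIN, S. and NOVIKOFF, A. (1963). Generalized convex inequalities. *Pacific J. Math.* **13** 1251–1279.

LAVINE, M. (1992). Some aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* **20** 1222–1235.

LAVINE, M. (1994). More aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* **22** 1161–1176.

MARCHAL, O. and ARBEL, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electron. Commun. Probab.* **22**, no. 54.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

MAULDIN, R. D., SUDDERTH, W. D. and WILLIAMS, S. C. (1992). Polya trees and random distributions. *Ann. Statist.* **20** 1203–1221.

PERRAULT, P., BELOMESTNY, D., MÉNARD, P., MOULINES, É., NAUMOV, A., TIAPKIN, D. and VALKO, M. (2024). A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621.

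PHILIPS, T. K. and NELSON, R. (1995). The moment bound is tighter than Chernoff's bound for positive tail probabilities. *Amer. Statist.* **49** 175–178.

RAY, K. and VAN DER VAART, A. (2021). On the Bernstein–von Mises theorem for the Dirichlet process. *Electron. J. Statist.* **15** 2224–2246.

REEVE, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

SETHURAMAN, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4** 639–650.

SION, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WATSON, J., NIETO-BARAJAS, L. and HOLMES, C. (2017). Characterizing variation of nonparametric random probability measures using the Kullback–Leibler divergence. *Statistics* **51** 558–571.
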